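\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EC}{\mathbb{E}_{\mathcal{C}}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ph}{\hat{p}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\one}{\texttt{ONE}\xspace}
\newcommand{\all}{\texttt{ALL}\xspace}
\newcommand{\prop}[1]{Prop~\texttt{#1}}

\begin{document}

\title{On the Price of Calibration \\ in Auction Selection Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a search ad auction, predicted click-through rates (CTRs) decide which ads are shown, and hence the data on which their own calibration is judged. McMahan and Muralidharan proved that calibration is compatible with maximum efficiency when bids and queries say nothing about CTRs beyond the raw prediction. They asked how much efficiency randomized calibration loses in general.

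We remove their hypothesis and answer this question. For every instance and every position auction, some randomized strategy with control over ties is exactly calibrated on the ads it shows and loses at most $\HH$, a weighted cumulative entropy of the CTR given the raw prediction. Their hypothesis is the case $\HH=0$. For single-slot auctions the bound is sharp for every family of finitely supported CTR distributions. Up to an error $\eps$, the guarantee can be met in polynomial time with ordinary tie-breaking, and it can be learned from clicks on an adversarial sequence of queries.
\end{abstract}

\section{Introduction}

A CTR predictor is calibrated if, among the ads it rates at $v$, a fraction $v$ are clicked. An existing predictor is usually calibrated by sorting its raw outputs into buckets and applying a \emph{prediction map}, which assigns a probability to each bucket. In an auction this correction feeds back on itself. Lowering the prediction for a bucket makes its ads lose some auctions, and the ads that still win may have a different average CTR.

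McMahan and Muralidharan~\cite{mm} formalized this problem for two mechanisms: \one, which shows the top-scoring ad, and \all, which shows every ad whose score reaches a threshold. They call a map \emph{self-calibrated} if it is calibrated on the ads it selects, and \emph{nice} if it also maximizes the value generated by the auction. Their main theorem states that a nice map exists if the expected CTR given the bucket, bid and query depends only on the bucket (\prop{E1}). Under \all it suffices that the expected CTR given the bucket and bid depends only on the bucket (\prop{E2}).

These hypotheses are exact identities, and a trained predictor will violate them. Two questions arise. What can be guaranteed when they fail? And, as asked at the end of~\cite{mm}, how much efficiency does a randomized calibration strategy lose against the best deterministic map, calibrated or not?

\paragraph{Outline and Summary of Results}
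Section~\ref{sec:model} extends the model to position auctions and randomized strategies. For a bucket $z$, let $n_z$ be its expected number of candidates per query, $B_z$ its largest bid, and $F_z$ the distribution function of the expected CTR given bid and query. Define
\[
 \HH=\sum_z B_z n_z\int_0^1 F_z(y)\ln\frac{1}{F_z(y)}\,dy .
\]
This vanishes exactly when \prop{E1} holds. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:upper}, is that \emph{every} instance has a self-calibrated strategy whose expected value is within $\HH$ of the best map. Section~\ref{sec:lower} first shows that under \one no smaller function of the $B_z$, $n_z$ and $F_z$ can replace $\HH$ at any point with $\sum_z n_z<1$.

Finding the best map is NP-hard under \one~\cite{mm}, but an $\eps$-approximate version of our strategy can be computed in polynomial time. The zero-entropy case recovers the sufficient conditions of~\cite{mm} and weakens them (Theorem~\ref{thm:nice}). Section~\ref{sec:online} obtains the guarantee without IID queries and without knowledge of the CTRs.

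\paragraph{Related Work}
The closest work is~\cite{mm}, and we know of no later improvement of its conditions for simultaneous calibration and efficiency. Fan et al.~\cite{fan} correct the bias caused by selecting on noisy estimates. Somani et al.~\cite{somani} characterize when calibration survives a fixed selection step, and Xie~\cite{xie} studies how relative CTR errors change winners and prices. Bergemann et al.~\cite{bdpz} design calibrated CTR signals for revenue; their calibration constraint does not condition on being shown.

Randomization permits calibration against arbitrary sequences~\cite{fv,foster}. Perdomo~\cite{perdomo} shows that approximate calibration remains efficiently achievable when predictions influence outcomes, and that such predictors can be very poor. Farina and Perdomo~\cite{fp} treat censored outcomes by importance sampling. Our contribution is to identify a calibrated strategy that is also efficient, and to determine its worst-case loss.

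Several ingredients are borrowed. The lower bound is a form of Akerlof's market unraveling~\cite{akerlof}, and our rule for choosing among calibrated strategies parallels the highest-price equilibrium studied by Wilson~\cite{wilson}; see~\cite{dr} for recent efficiency bounds in such markets. Treating ties as part of the solution follows Simon and Zame~\cite{sz}. Cumulative entropy and its expression through lower-tail means are due to Di Crescenzo and Longobardi~\cite{dl}, and Lemma~\ref{lem:entropy} is a rearrangement inequality in the spirit of Hardy and Littlewood~\cite{hl}. We construct strategies by the duality and ellipsoid methods developed for correlated equilibria~\cite{hs,pr,jl}, and by Blackwell approachability~\cite{blackwell}.

\section{Problem Formalization}\label{sec:model}

As in~\cite{mm}, there are finitely many queries and a finite set $\CS$ of ads. Ad $i$ has a CTR $p_i\in[0,1]$, a bid $b_i>0$, a bucket $z_i\in\{1,\dots,K\}$, and a single query $q_i$ for which it is a candidate. Let $\pi_i>0$ be the probability of $q_i$, and let $\CS_z$ be the set of ads in bucket $z$. The expectation $\EC$ weights ads in proportion to $\pi_i$. A prediction map is a vector $f\in[0,1]^K$, and it gives ad $i$ the score $b_if(z_i)$.

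A \emph{position auction} has a cost $c\ge0$ per impression and weights $1=\alpha_1\ge\alpha_2\ge\dots\ge0$. Candidates with score at least $c$ are ranked by score, with ties broken by a uniformly random ordering of the ads. The ad in position $j$ is shown with probability $\alpha_j$. The mechanisms of~\cite{mm} are special cases:
\begin{description}
\item[\one:] $c=0$ and $\alpha=(1,0,0,\dots)$.
\item[\all:] $c=1$ and $\alpha=(1,1,1,\dots)$.
\end{description}
We adopt the convention that ads with score zero are ranked among themselves by bid, as they would be under a very small positive prediction. The order within a bucket then never depends on $f$.

Let $x_i(f)$ be the probability that $i$ is shown when $q_i$ occurs, and put $w_i(f)=\pi_ix_i(f)$. Note that $x_i(f)$ is nondecreasing in $f(z_i)$.

\paragraph{Randomized Prediction Maps}
A \emph{lottery} is a finitely supported distribution on maps. For exact calibration we must also let the randomization resolve ties. Let $W(f)$ be the convex hull of the vectors that equal $w(g)$ for maps $g$ arbitrarily close to $f$, allowing $g=f$. These are the allocations obtainable by adding arbitrarily small noise to $f$. A \emph{strategy} is a probability distribution on
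\[
 Z=\{(f,w): f\in[0,1]^K,\ w\in W(f)\}.
\]
Since $w(\cdot)$ takes finitely many values, $Z$ is compact. Lotteries and strategies are drawn independently of the query. Like deterministic maps, they distinguish ads only by bucket.

\paragraph{Calibration}
The residual of bucket $z$ is
\[
 r_z(f,w)=\sum_{i\in\CS_z}w_i\,(p_i-f(z)).
\]
A strategy is \emph{self-calibrated} if $\E[r_z\mid f(z)]=0$ almost surely for every $z$. Thus the ads shown from bucket $z$ with prediction $v$ have average CTR $v$. For a point mass at $(f,w(f))$ this is the definition in~\cite{mm}. A lottery is \emph{$\eps$-calibrated} if one can draw labels $v_z$ together with $f$ so that $|f(z)-v_z|\le\eps$ and $\E[r_z(f,w(f))\mid v_z]=0$ for every $z$.

\paragraph{Auction Efficiency}
The value of $f$ on query $q$ is $\val_q(f)=\sum_{i:q_i=q}x_i(f)(b_ip_i-c)$. Its average over queries is $\EV(f)=\sum_iw_i(f)(b_ip_i-c)$. For a strategy or lottery $\mu$, put $\EV(\mu)=\E_\mu\sum_iw_i(b_ip_i-c)$. The benchmark is $\OPT=\max_f\EV(f)$, where the maximum is over all maps.

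\paragraph{Unexplained Variation in CTRs}
Some variation in CTRs cannot affect the auction. Call $\ph\in[0,1]^{\CS}$ a \emph{proxy} if, for all $f$ and $z$,
\begin{equation}\label{eq:proxy}
 \sum_{i\in\CS_z}w_i(f)(p_i-\ph_i)=0
 \quad\text{and}\quad
 \sum_{i\in\CS_z}w_i(f)\,b_i\,(p_i-\ph_i)=0 .
\end{equation}
Replacing $p$ by a proxy changes no residual and no expected value. The vector $p$ is a proxy. So is $\EC[p\mid z,b,q]$, because ads with the same bucket, bid and query are treated alike. Under \all, $x_i(f)$ depends only on the bucket and bid, so $\EC[p\mid z,b]$ is also a proxy.

The \emph{cumulative entropy} of a distribution function $F$ on $[0,1]$ is $\CE(F)=\int_0^1F\ln(1/F)$, with $0\ln(1/0)=0$. It is concave in $F$ and vanishes only for point masses. Let $n_z=\sum_{i\in\CS_z}\pi_i$ and $B_z=\max_{i\in\CS_z}b_i$. Let $F_z$ be the distribution function of $\ph_i$ when $i\in\CS_z$ has probability $\pi_i/n_z$. Summing over nonempty buckets, we define
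\[
 \HH(\ph)=\sum_zB_z\,n_z\,\CE(F_z).
\]
We write simply $\HH$ when $\ph=\EC[p\mid z,b,q]$.

\paragraph{Questions}
\begin{description}\itemsep0pt
\item[Q1] How far below $\OPT$ can the best self-calibrated strategy be?
\item[Q2] Can the worst-case guarantee be achieved in polynomial time?
\item[Q3] Do conditions weaker than \prop{E1} give a nice deterministic map?
\item[Q4] Does the guarantee hold with unknown CTRs and non-IID queries?
\end{description}

\section{Mechanisms \one and \all: Lower Bounds}\label{sec:lower}

Let $Q$ be the quantile function of $F$, and let $\bar Q(t)=t^{-1}\int_0^tQ$ be the mean of its lowest $t$ fraction. Since $Q(t)=\int_0^1\ind{t>F(y)}\,dy$, we have $Q(t)-\bar Q(t)=\int_0^1\ind{t>F(y)}F(y)t^{-1}dy$. Integrating over $t$ gives the known identity
\begin{equation}\label{eq:ce}
 \CE(F)=\int_0^1\bigl(Q(t)-\bar Q(t)\bigr)dt=\int_0^1Q(t)(1+\ln t)\,dt .
\end{equation}

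\paragraph{Q1: Calibration can cost the full entropy}
We make a bucket win its worst ads first. Each further win requires a prediction just above the average CTR that the bucket would then show.

\begin{theorem}\label{thm:lower}
Fix finitely supported distributions $F_1,\dots,F_K$ on $[0,1]$, bids $B_z>0$, masses $n_z>0$ with $\sum_zn_z<1$, and $\eta>0$. Under \one there is an instance having these $K$ buckets and one further bucket of constant CTR, in which every self-calibrated strategy $\mu$ satisfies
\[
 \EV(\mu)\le\OPT-\HH+\eta .
\]
\end{theorem}

\begin{proof}
Call the extra bucket $0$. For each $z\ge1$, choose $0=t_0<\dots<t_J=1$ so that the quantile function $Q$ of $F_z$ has a constant value $p_j$ on $(t_{j-1},t_j]$. For a small $\gamma>0$, put $\sigma_j=\bar Q(t_j)+\gamma j/J$. This sequence is strictly increasing. Create a query $(z,j)$ of probability $n_z(t_j-t_{j-1})$ with two candidates, written as (CTR, bid, bucket):
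\[
 (p_j,\ B_z,\ z)\qquad\text{and}\qquad(1,\ B_z\sigma_j,\ 0).
\]
The remaining probability goes to a query whose only candidate is $(1,1,0)$. That ad is always shown, and all CTRs in bucket $0$ are $1$. So self-calibration forces $f(0)=1$ almost surely.

Suppose $f(0)=1$, and suppose $w=w(g)$ for maps $g$ arbitrarily close to $f$. If $w$ shows some ad of bucket $z\ge1$, let $(z,j)$ be the last query on which it does so. Then $g(z)\ge\sigma_jg(0)$ for these $g$, so $f(z)\ge\sigma_j$. Moreover, bucket $z$ wins every earlier query outright. Only the largest of its shown CTRs, $p_j$, can have reduced weight, so its average CTR is at most $\bar Q(t_j)<f(z)$. Hence $r_z(f,w)<0$.

By linearity, every $w\in W(f)$ has $r_z(f,w)\le0$, with equality only if bucket $z$ is not shown. A self-calibrated strategy therefore shows only bucket $0$. The map with $f(0)=0$ and all other entries $1$ shows the other ad on every query $(z,j)$. Its gain on the queries of bucket $z$ is
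\[
 B_zn_z\sum_j(t_j-t_{j-1})(p_j-\sigma_j).
\]
By~\eqref{eq:ce}, this tends to $B_zn_z\CE(F_z)$ as $\gamma$ and the mesh tend to zero.
\end{proof}

The coefficient of $\HH$ cannot be reduced under \all either. Take one bucket with $n_1=1$ and a nondegenerate $F$ supported in $[p_{\min},p_{\max}]$, where $p_{\min}>0$. Omit bucket $0$, and give the $j$th ad the bid $1/\sigma_j$. By the same argument, a self-calibrated strategy shows nothing. The value of the map $f=1$ tends to $\int_0^1(Q-\bar Q)/\bar Q\ge\CE(F)/p_{\max}$, while $\HH\le\CE(F)/p_{\min}$. We may take $p_{\min}/p_{\max}$ arbitrarily close to $1$.

\paragraph{Q1: Exact calibration needs control over ties}
Consider the example from~\cite[Section~3]{mm} with mechanism \all, one query, one bucket, and (CTR, bid) pairs $(0.7,4)$ and $(0.1,2)$. A prediction in $[0.25,0.5)$ produces the CTR $0.7$, and a larger one produces $0.4$. So an exactly calibrated distribution on ordinary maps shows nothing. It loses $\OPT=1.8$, which exceeds $\HH=2.4\ln2\approx1.66$. A strategy, however, can predict $0.5$ and show the second ad, which is tied with the threshold, half the time. This is self-calibrated and has value $1.4$.

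\paragraph{Q1: The choice of calibrated strategy matters}
Take \one with unit bids. A query of probability $\gamma$ has one ad, in bucket $1$, with CTR $0$. The other query has an ad in bucket $1$ with CTR $1$ and an ad in bucket $2$ with CTR $1/2$. The map $(0,1/2)$ is self-calibrated and loses $(1-\gamma)/2$, although $\HH=\gamma\ln(1/\gamma)$ tends to zero with $\gamma$. Calibration alone therefore cannot yield the bound we want.

\section{Position Auctions: A Matching Guarantee}\label{sec:upper}

We now answer Q1--Q3. Table~\ref{tab:results} compares the answers with those of~\cite{mm}.

\begin{table}[t]
\centering
\begin{tabular}{|llll|}
\hline
Mechanism & Hypothesis & Conclusion & Source\\
\hline
\one & \prop{E1} & nice map & \cite[Thm 3]{mm}\\
\all & \prop{E2} or \texttt{SI} & nice map & \cite[Thms 1, 2]{mm}\\
\hline
any & none & calibrated, loss $\le\HH(\ph)$ & Thm~\ref{thm:main}\\
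\one & worst case & loss $\ge\HH-\eta$ & Thm~\ref{thm:lower}\\
any & some $\HH(\ph)=0$ & nice map & Thm~\ref{thm:nice}\\
any with $c>0$ & \prop{SI} & nice map & Thm~\ref{thm:nice}\\
\hline
\end{tabular}
\caption{Guarantees of calibration and efficiency. ``Any'' means any position auction. \prop{SI} is selection invariance, recalled in Section~\ref{sec:nice}.}
\label{tab:results}
\end{table}

\begin{theorem}[Main theorem]\label{thm:main}
Fix any instance, any position auction and any proxy $\ph$.
\begin{enumerate}
\item[(a)] There is a self-calibrated strategy $\mu$ with $\EV(\mu)\ge\OPT-\HH(\ph)$.
\item[(b)] For every integer $m\ge1$ and $\eps=1/m$, there is an $\eps$-calibrated lottery $\mu$ with
\[
 \EV(\mu)\ge\OPT-\HH(\ph)-\eps\sum_zB_zn_z .
\]
Given the instance, auction and proxy as rational data, such a lottery can be computed in time polynomial in $m$ and the input length.
\end{enumerate}
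\end{theorem}

In the last example, bucket $1$ is stuck at a low prediction. If it predicted $0.6$, it would observe a CTR near $1$. We exclude such states by requiring that no higher prediction would turn out to be an underestimate. This requirement turns out to be compatible with calibration in all buckets at once, and it implies the entropy bound.

Let $G=\{0,\eps,\dots,1\}$. An \emph{action} is a pair $(v,s)\in G^2$ with $s\in\{v,v+\eps\}$, where $v$ is a label and $s$ is the prediction served. A \emph{profile} $a$ assigns an action $(v_z,s_z)$ to each bucket, and serves the map $s=(s_z)_z$. Write $(u,s_{-z})$ for this map with $s_z$ replaced by $u$. For a query $q$ and $u\in G$, put
\[
 R_z(u)=\sum_{i\in\CS_z:\,q_i=q}x_i(u,s_{-z})\,(p_i-u).
\]
The function $R_z$ does not depend on the action of bucket $z$, and it satisfies $R_z(0)\ge0\ge R_z(1)$. Let $D(q,a)$ be the vector with coordinates
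\[
 D_{z,v}=\ind{v_z=v}R_z(s_z),\qquad
 D_{z,v,u}=\ind{v_z=v}R_z(u)\quad(u>v),
\]
where $u,v\in G$. We seek a random profile with two properties.

\paragraph{\prop{C} (calibration)} $\E D_{z,v}=0$ for all $z$ and $v$.

\paragraph{\prop{M} (maximality)} $\E D_{z,v,u}\le0$ for all $z$ and $u>v$.

\subsection{Calibration and Maximality Can Be Achieved Together}

The first lemma extends Foster's use of adjacent grid points~\cite{foster} to handle the constraints in \prop{M}.

\begin{lemma}\label{lem:hedge}
Let $\lambda_v\in\mathbb{R}$ for $v\in G$, and let $\nu_{v,u}\ge0$ for $u>v$. There is a distribution on actions, computable in polynomial time from rational $\lambda$ and $\nu$, such that
\[
 \E\Bigl[\lambda_vR(s)+\sum_{u>v}\nu_{v,u}R(u)\Bigr]\le0
\]
for every $R:G\to\mathbb{R}$ with $R(0)\ge0\ge R(1)$.
\end{lemma}

\begin{proof}
If $\lambda_1\ge0$, use the action $(1,1)$. Otherwise we assign unnormalized masses and regard the left side as a linear form in $R$. If some $\lambda_v$ is nonnegative, let $v_0<1$ be the largest such $v$ and put mass $1$ on $(v_0,v_0+\eps)$. If none is, let $v_0=0$ and put mass $1$ on $(0,0)$. In both cases, for every $u>v_0$ we have $\lambda_u<0$, and the coefficient of $R(u)$ is nonnegative.

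For $u=v_0+\eps,\dots,1$ in turn, put on $(u,u)$ a mass equal to the current coefficient of $R(u)$ divided by $|\lambda_u|$. This cancels that coefficient and adds nonnegative amounts only to later ones. At the end, the form is $0$ in the first case and $\lambda_0R(0)\le0$ in the second. Now normalize. The masses solve a triangular linear system, so they can be computed in polynomial time.
\end{proof}

\begin{lemma}\label{lem:exist}
There is a random profile, independent of the query, that satisfies \prop{C} and \prop{M}. For rational data, its distribution can be computed in time polynomial in $m$ and the input length.
\end{lemma}

\begin{proof}
For multipliers $\lambda_{z,v}\in\mathbb{R}$ and $\nu_{z,v,u}\ge0$, put
\[
 L(a)=\bigl\langle(\lambda,\nu),\ \E_qD(q,a)\bigr\rangle .
\]
Draw the actions of the buckets independently, using Lemma~\ref{lem:hedge} with each bucket's multipliers. Given the query and the other actions, $R_z$ is fixed, so bucket $z$ makes a nonpositive expected contribution. Thus $\E L(a)\le0$, and the system
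\begin{equation}\label{eq:dual}
 \nu\ge0,\qquad L(a)\ge1\ \text{ for every profile }a
\end{equation}
has no solution $(\lambda,\nu)$. By Farkas' lemma, some distribution on profiles satisfies both properties.

For the algorithm we follow~\cite{pr,jl}. We can evaluate $\E L(a)$ under any product distribution in polynomial time. Indeed, for fixed $i$ and $u$, the probability $x_i(u,s_{-z})$ is determined by the numbers of ads strictly ahead of $i$ and tied with $i$. This pair is a sum of independent contributions from the buckets, so its law can be found by convolution. Fixing one action at a time without increasing the conditional expectation, we find a profile with $L(a)\le0$.

This gives a polynomial-time separation oracle for~\eqref{eq:dual}. The ellipsoid method decides emptiness of a rational polyhedron from such an oracle, in time polynomial in the dimension and the maximum encoding length of an inequality~\cite[Chapter~6]{gls}. Here both are polynomial. The same run is valid for the subsystem of inequalities that the oracle returned, so that subsystem is already infeasible. By Farkas' lemma, a solution to \prop{C} and \prop{M} is supported on the polynomially many profiles returned. Linear programming finds it.
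\end{proof}

\subsection{Calibration and Maximality Imply Efficiency}

We can run a position auction by drawing a tie-breaking order and an independent number of slots $k\in\{1,\dots,|\CS|\}$ with $\Pr(k\ge j)=\alpha_j$, and then showing the top $k$ eligible ads. Fix these draws, the query, and a map $s\in G^K$. The \emph{threshold} $\theta_i$ of a candidate $i$ is the least $u\in G$ for which $i$ is shown under $(u,s_{-z_i})$, or $\infty$ if there is none. By monotonicity, $i$ is shown under $(u,s_{-z_i})$ if and only if $\theta_i\le u$. Define the \emph{charge}
\[
 \chi_i=\begin{cases}
 (s_{z_i}-p_i)^+ & \text{if }\theta_i\le s_{z_i},\\
 (p_i-\theta_i)^++\eps & \text{otherwise.}
 \end{cases}
\]

\begin{lemma}\label{lem:exchange}
With the query and the draws fixed, let $X$ be the set shown under $s$, and let $Y$ be the set shown under any map $g$. Then
\[
 \sum_{i\in Y}(b_ip_i-c)-\sum_{i\in X}(b_ip_i-c)\le\sum_{i:q_i=q}b_i\chi_i .
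\]
\end{lemma}

\begin{proof}
Call $b_ip_i$ the worth of ad $i$. Add a bucket of $k$ dummy ads in a fixed order, each with score and worth $c$, which lose ties to real ads. Extend $X$ and $Y$ to the top $k$ ads including dummies. The left side is then the worth of $Y\setminus X$ minus the worth of $X\setminus Y$.

List $Y\setminus X$ as $i_1,\dots,i_d$ from highest to lowest under $g$. List $X\setminus Y$ as $j_1,\dots,j_d$ from lowest to highest under $s$. Let $y_\ell\ge c$ be the score of $j_\ell$ under $s$.

Suppose $i=i_\ell$ is real and lies in bucket $z$. We claim that $i$ is shown under $(u,s_{-z})$ whenever $b_iu>y_\ell$. Both $X$ and $Y$ contain an initial segment of bucket $z$ in its fixed order, and the segment in $Y$ is longer. So $X\setminus Y$ contains no ad of bucket $z$. Let $h$ be the length of the segment in $X$. At most $h+\ell-1$ ads of bucket $z$ precede $i$. An ad outside bucket $z$ that precedes $i$ under $(u,s_{-z})$ has score above $y_\ell$, so it lies in $X\setminus\{j_1,\dots,j_\ell\}$. There are at most $k-h-\ell$ such ads. At most $k-1$ ads precede $i$ in all, which proves the claim.

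Since $i\notin X$, we have $\theta_i>s_z\ge0$. If $\theta_i$ is finite, the claim gives $b_i(\theta_i-\eps)\le y_\ell$. If it is infinite, the claim gives $b_i\le y_\ell$. In both cases the worth of $i_\ell$ is at most $y_\ell+b_i\chi_i$. If $i_\ell$ is a dummy, its worth is at most $y_\ell$.

On the other side, the worth of $j=j_\ell$ is at least $y_\ell-b_j\chi_j$ if $j$ is real, and it equals $y_\ell$ if $j$ is a dummy. Subtract and sum over $\ell$. Each ad occurs at most once, and all charges are nonnegative.
\end{proof}

The next lemma shows that, among all ways of attaching thresholds to CTRs that respect maximality, the arrangement in Theorem~\ref{thm:lower} is the worst.

\begin{lemma}\label{lem:entropy}
Let $p\in[0,1]$ and $\tau\in G\cup\{\infty\}$ be finitely supported random variables, and let $F$ be the distribution function of $p$. Suppose $\delta\ge0$ and $\E[(p-u)\ind{\tau\le u}]\le\delta$ for all $u\in G$. Then
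\[
 \E(p-\tau)^+\le\CE(F)+2\sqrt\delta .
\]
\end{lemma}

\begin{proof}
For an event $A$, write $N_A(u)=\Pr(A,\ \tau\le u)$. If $\psi\ge0$ is nonincreasing on $(0,1]$, then
\begin{equation}\label{eq:riemann}
 \E\bigl[\mathbf{1}_A\,\psi(N_A(\tau))\bigr]\le\int_0^{\Pr(A)}\psi(t)\,dt ,
\end{equation}
because the left side is a right-endpoint Riemann sum for the integral.

Let $N(u)=\Pr(\tau\le u)$ and $\bar p(u)=\E[p\mid\tau\le u]$ for $u$ in the support of $\tau$. The hypothesis gives
\[
 (\bar p(\tau)-\tau)^+\le\min\{1,\delta/N(\tau)\}\le\sqrt{\delta/N(\tau)} .
\]
By~\eqref{eq:riemann}, the right side has expectation at most $2\sqrt\delta$. It remains to show that $\E(p-\bar p(\tau))^+\le\CE(F)$.

For $y\in[0,1]$, let $A_y$ be the event $p>y$. Then
\[
 p-\bar p(\tau)=\int_0^1\Bigl(\mathbf{1}_{A_y}-\frac{N_{A_y}(\tau)}{N(\tau)}\Bigr)dy .
\]
Off $A_y$ the integrand is nonpositive. On $A_y$ it is at most $F(y)/(F(y)+N_{A_y}(\tau))$, since $N\le F(y)+N_{A_y}$. By~\eqref{eq:riemann}, its positive part has expectation at most
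\[
 \int_0^{1-F(y)}\frac{F(y)}{F(y)+t}\,dt=F(y)\ln\frac1{F(y)} .
\]
Integrating over $y$ finishes the proof.
\end{proof}

For use in Section~\ref{sec:online}, we allow the two properties to hold approximately, and we allow the profile to be correlated with the query. Define the \emph{violation} $\Delta=\sum_{z,v}\Delta_{z,v}$, where
\[
 \Delta_{z,v}=|\E D_{z,v}|+\sum_{u>v}(\E D_{z,v,u})^+ .
\]

\begin{lemma}\label{lem:loss}
Let $(q,a)$ have any joint distribution in which $q$ follows the query distribution. Suppose all bids are at most $B$ and $\sum_zn_z\le n$. Then
\[
 \E\bigl[\max_g\val_q(g)-\val_q(s)\bigr]
 \le\HH(p)+\eps\sum_zB_zn_z+B\bigl(\Delta+2\sqrt{n\Delta}\bigr).
\]
\end{lemma}

\begin{proof}
An outcome consists of $q$, $a$, and the independent draws of the auction. Fix $z$ and $v$. Consider the pairs formed by an outcome with $v_z=v$ and a candidate $i\in\CS_z$ for its query. Weight each pair by the probability of the outcome, and let $n_{z,v}$ be the total weight. We may ignore the case $n_{z,v}=0$. Let $\E_{z,v}$ denote expectation under the normalized weights, and let $F_{z,v}$ be the resulting distribution function of $p_i$. Then
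\begin{equation}\label{eq:mix}
 \sum_vn_{z,v}=n_z,\qquad\sum_vn_{z,v}F_{z,v}=n_zF_z .
\end{equation}
By Lemma~\ref{lem:exchange} and $\chi_i\ge0$, the expected loss is at most $\sum_{z,v}B_zn_{z,v}\E_{z,v}\chi_i$.

Put $\tau=\max\{\theta_i,v+\eps\}$ if $v<1$, and $\tau=\infty$ if $v=1$. We have
\begin{equation}\label{eq:charge}
 \chi_i\le\ind{\theta_i\le s_z}(s_z-p_i)+(p_i-\tau)^++\eps .
\end{equation}
Indeed, if $\theta_i>s_z$, then $\tau=\theta_i$ and equality holds. If $\theta_i\le s_z$, write $\chi_i=(s_z-p_i)+(p_i-s_z)^+$. The last term is zero when $v=1$. When $v<1$ it is at most $(p_i-\tau)^++\eps$, because $\tau=v+\eps\le s_z+\eps$.

The first term on the right of~\eqref{eq:charge} has expectation $-\E D_{z,v}/n_{z,v}$. For the second term, note that the event $\tau\le u$ is empty for $u\le v$, while for $u>v$ it coincides with $\theta_i\le u$. In the latter case
\[
 \E_{z,v}\bigl[(p_i-u)\ind{\tau\le u}\bigr]=\E D_{z,v,u}/n_{z,v}.
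\]
So Lemma~\ref{lem:entropy} applies with $\delta=\Delta_{z,v}/n_{z,v}$, and
\[
 n_{z,v}\E_{z,v}\chi_i\le n_{z,v}\bigl(\CE(F_{z,v})+\eps\bigr)+\Delta_{z,v}+2\sqrt{n_{z,v}\Delta_{z,v}} .
\]
Multiply by $B_z$ and sum. The entropy terms total at most $\HH(p)$, by~\eqref{eq:mix} and concavity. The square roots are bounded by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:proxy}, we may replace $p$ by $\ph$. Take the random profile from Lemma~\ref{lem:exist}, and let $\mu_m$ be the law of its map $s$. \prop{C} says that $\mu_m$ is $\eps$-calibrated, with labels $v_z$. Lemma~\ref{lem:loss} with $\Delta=0$ gives the bound on its value. This proves (b).

Regard $\mu_m$ as a distribution on the pairs $(s,w(s))\in Z$. Since $Z$ is compact, a subsequence converges weakly to a strategy $\mu$ as $m\to\infty$. Value is continuous on $Z$, so $\EV(\mu)\ge\OPT-\HH(\ph)$. For any $1$-Lipschitz function $\phi$, \prop{C} gives
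\[
 \bigl|\E_{\mu_m}[\phi(s_z)\,r_z]\bigr|
 =\bigl|\E[(\phi(s_z)-\phi(v_z))\,r_z]\bigr|\le n_z/m .
\]
The function $\phi(f(z))\,r_z(f,w)$ is continuous on $Z$, so its expectation under $\mu$ is zero. Lipschitz functions determine finite signed measures on $[0,1]$. Hence $\E_\mu[r_z\mid f(z)]=0$, which proves (a).
\end{proof}

\subsection{Small and Zero Entropy}\label{sec:nice}

Two elementary estimates express the loss in more familiar terms. First, $1+\ln t$ has mean $0$ and variance $1$ on $(0,1)$, so~\eqref{eq:ce} shows that $\CE(F)$ is at most the standard deviation of $F$. With $B=\max_zB_z$ and $n=\sum_zn_z$, it follows that
\[
 \HH\le Bn\sqrt{\EC\bigl[(\EC[p\mid z,b,q]-\EC[p\mid z])^2\bigr]} .
\]
The quantity under the root is the reduction in squared prediction error obtainable by adding the bid and query as features.

Second, let $F$ have mean $\bar p$ and mean absolute deviation $2d>0$, so that $\int_0^{\bar p}F=\int_{\bar p}^1(1-F)=d$. Use Jensen's inequality on $[0,\bar p]$ and $F\ln(1/F)\le1-F$ on $[\bar p,1]$. This gives $\CE(F)\le d\ln(e/d)$. The logarithm is necessary. Mass $\gamma$ at $0$ and $1-\gamma$ at $1$ gives $d=\gamma(1-\gamma)$ and $\CE(F)=\gamma\ln(1/\gamma)$, and Theorem~\ref{thm:lower} turns this entropy into an actual loss.

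At zero entropy, neither randomization nor control over ties is needed. Recall from~\cite{mm} that an instance is \emph{selection-invariant} (\prop{SI}) if each bucket has the same observed CTR under all maps that show it.

\begin{theorem}\label{thm:nice}
In any position auction, if some proxy has $\HH(\ph)=0$, then a nice deterministic map exists. Such a proxy exists under \prop{E1}, under \prop{E2} for \all, and under \prop{SI} whenever $c>0$.
\end{theorem}

\begin{proof}
If $\HH(\ph)=0$, then $\ph_i=f^*(z_i)$ for some map $f^*$. The first identity in~\eqref{eq:proxy} says that $f^*$ is self-calibrated. The second gives $\EV(g)=\sum_iw_i(g)(b_if^*(z_i)-c)$ for every $g$. The map $f^*$ maximizes this expression, because on each query it keeps exactly the nonnegative terms and ranks them in decreasing order.

Under \prop{E1} use the proxy $\EC[p\mid z,b,q]$, and under \prop{E2} for \all use $\EC[p\mid z,b]$. Now assume \prop{SI} and $c>0$. Let $f^*(z)$ be the common observed CTR of bucket $z$, chosen arbitrarily if no map shows it. Then $\ph_i=f^*(z_i)$ satisfies the first identity in~\eqref{eq:proxy}.

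For the second identity, fix $f$ and $z$. We may assume $f(z)>0$, since otherwise the bucket is not shown. Given $\beta\ge c/f(z)$, multiply the entire map $f$ by $c/(\beta f(z))\le1$. The ranking is unchanged. An ad of bucket $z$ keeps its weight if $b_i\ge\beta$, and it is dropped otherwise. So \prop{SI} gives
\[
 \sum_{i\in\CS_z}\ind{b_i\ge\beta}\,w_i(f)(p_i-\ph_i)=0 .
\]
This also holds for $0<\beta<c/f(z)$, where the indicator excludes no shown ad. Integrating over $\beta>0$ gives the second identity.
\end{proof}

The hypothesis of Theorem~\ref{thm:nice} is strictly weaker than \prop{E1}, even under \one. Take one bucket and two equally likely queries with identical bids, where all CTRs are $0$ on the first query and $1$ on the second. Then $\ph\equiv1/2$ is a proxy. The condition $c>0$ in the last case cannot be dropped, since \prop{SI} does not imply that a nice map exists under \one~\cite[Section~5.2]{mm}.

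\section{Arbitrary Query Sequences}\label{sec:online}

We turn to Q4. Fix a position auction. In each round $t=1,\dots,T$, an adversary who knows the past chooses a query $q_t$ with at most $n$ candidates. Their buckets and CTRs are arbitrary, and their bids lie in $(0,1]$. The learner simultaneously chooses a map $f_t$. It then sees the candidates' bids and buckets, and the clicks on the ads shown. It never sees a CTR.

Let $\HH_T$ be $\HH(p)$ for the instance in which $q_1,\dots,q_T$ are equally likely. Following Kakade and Foster~\cite{kf}, we measure calibration with Lipschitz tests:
\[
 \mathrm{Cal}_T=\sup_{\phi}\frac1T\sum_t\sum_{i:q_i=q_t}
 x_i(f_t)\,\phi_{z_i}(f_t(z_i))\,(p_i-f_t(z_i)),
\]
where each $\phi_z:[0,1]\to[-1,1]$ is $1$-Lipschitz.

\begin{theorem}\label{thm:online}
Let $\eps=1/m$. There is a learner, running in polynomial time per round, such that for every adversary and every $T\ge64K^3m^8$ we have $\E\,\mathrm{Cal}_T\le4\eps n$ and
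\[
 \E\Bigl[\frac1T\sum_t\bigl(\max_g\val_{q_t}(g)-\val_{q_t}(f_t)\bigr)\Bigr]\le\E\,\HH_T+6\eps n .
\]
\end{theorem}

\begin{proof}
The learner keeps the sum of estimates $\hat D_t$ of the vectors $D_t=D(q_t,a_t)$. Let $\lambda$ consist of the $(z,v)$ coordinates of the current sum, and let $\nu$ consist of the positive parts of its $(z,v,u)$ coordinates. The learner draws the actions in $a_t$ independently, using Lemma~\ref{lem:hedge} with these multipliers. Let $s$ be the map of $a_t$.

With probability $1-\eps$, the learner serves $s$ and sets $\hat D_t=0$. Otherwise it explores: it chooses $z$ uniformly and serves $(1,s_{-z})$. With $Y_i$ the indicator that $i$ is clicked, it sets
\[
 \hat R_z(u)=\frac K\eps\sum_{i\in\CS_z:\,q_i=q_t}x_i(u,s_{-z})\Bigl(\frac{Y_i}{x_i(1,s_{-z})}-u\Bigr),
\]
omitting terms with zero denominator. It sets $\hat R_{z'}=0$ for $z'\ne z$, and forms $\hat D_t$ from $\hat R$ and $a_t$ in the same way that $D_t$ is formed from $R$ and $a_t$.

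Since $x_i(u,s_{-z})\le x_i(1,s_{-z})$, each summand lies in $[-1,1]$, and $\hat D_t$ is unbiased for $D_t$ given the past, $q_t$ and $a_t$. At most $m+1$ of its coordinates are nonzero, so
\[
 \E\|\hat D_t\|_2^2\le\eps(m+1)(nK/\eps)^2\le M^2,\qquad M=(m+1)nK .
\]

Let $\Phi_t=\|\lambda\|_2^2+\|\nu\|_2^2$ after round $t$. Using $((y+d)^+)^2\le(y^++d)^2$, we get
\[
 \Phi_t\le\Phi_{t-1}+2\langle(\lambda,\nu),\hat D_t\rangle+\|\hat D_t\|_2^2 ,
\]
with the multipliers used in round $t$. The middle term has nonpositive expectation, by unbiasedness and Lemma~\ref{lem:hedge}. Hence $\E\Phi_T\le TM^2$. Orthogonality of martingale differences also gives $\E\|\sum_t(\hat D_t-D_t)\|_2^2\le TM^2$.

Let $\Delta$ be the violation of the empirical distribution of the pairs $(q_t,a_t)$. There are at most $K(m+1)^2$ coordinates, so
\[
 T\Delta\le\sqrt K(m+1)\Bigl(\sqrt{\Phi_T}+\Bigl\|\sum_t(\hat D_t-D_t)\Bigr\|_2\Bigr).
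\]
Therefore $\E\Delta\le8K^{3/2}m^2n/\sqrt T\le\eps^2n$.

Apply Lemma~\ref{lem:loss} to this empirical distribution. The maps of the profiles $a_t$ have average loss at most $\HH_T+\eps n+\Delta+2\sqrt{n\Delta}$, whose expectation is at most $\E\HH_T+4\eps n$. Replacing $\phi_z(s_z)$ by $\phi_z(v_z)$ shows that their calibration error is at most $\Delta+\eps n$.

Finally, if any ad can be shown then $c\le1$, so $|b_ip_i-c|\le1$. An exploration round thus changes the total value, and each calibration sum, by at most $2n$. This adds at most $2\eps n$ to each expected average.
\end{proof}

\section{Discussion and Future Work}

The loss from calibration varies continuously with the information that the raw predictor misses, provided the calibrated strategy is chosen well. \prop{M} says how to choose: a system should check that raising a bucket's prediction would not reveal a still higher CTR. This check needs data on ads that currently lose, which is why the learner of Section~\ref{sec:online} explores upward.

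Three questions remain. The bound $\HH$ is additive and grows with the number of candidates. Theorem~\ref{thm:lower} shows that it is exact for all CTR distributions, bid caps and relative bucket sizes, but it can be loose when many candidates compete for few slots. We have not optimized the number of rounds in Theorem~\ref{thm:online}. We also do not know whether the guarantee of Theorem~\ref{thm:main}(a) can always be met by a single pair $(f,w)$, so that only ties are randomized.

\begin{thebibliography}{99}\small

\bibitem{akerlof} G.~A. Akerlof. The market for ``lemons'': Quality uncertainty and the market mechanism. \emph{Quarterly Journal of Economics}, 84:488--500, 1970.

\bibitem{bdpz} D.~Bergemann, P.~D\"utting, R.~Paes Leme, and S.~Zuo. Calibrated click-through auctions. In \emph{ACM Web Conference}, pages 47--57, 2022.

\bibitem{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

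\bibitem{dl} A.~Di Crescenzo and M.~Longobardi. On cumulative entropies. \emph{Journal of Statistical Planning and Inference}, 139:4072--4087, 2009.

\bibitem{dr} N.~Durvasula and T.~Roughgarden. The price of anarchy in markets for lemons. arXiv:2611.14858, 2026.

\bibitem{fan} Y.~Fan, N.~Si, and K.~Zhang. Calibration matters: Tackling maximization bias in large-scale advertising recommendation systems. In \emph{ICLR}, 2023.

\bibitem{fp} G.~Farina and J.~C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.

\bibitem{foster} D.~P. Foster. A proof of calibration via Blackwell's approachability theorem. \emph{Games and Economic Behavior}, 29:73--78, 1999.

\bibitem{fv} D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85:379--390, 1998.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

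\bibitem{hl} G.~H. Hardy and J.~E. Littlewood. A maximal theorem with function-theoretic applications. \emph{Acta Mathematica}, 54:81--116, 1930.

\bibitem{hs} S.~Hart and D.~Schmeidler. Existence of correlated equilibria. \emph{Mathematics of Operations Research}, 14:18--25, 1989.

\bibitem{jl} A.~X. Jiang and K.~Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. \emph{Games and Economic Behavior}, 91:347--359, 2015.

\bibitem{kf} S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. \emph{Journal of Computer and System Sciences}, 74:115--130, 2008.

\bibitem{mm} H.~B. McMahan and O.~Muralidharan. On calibrated predictions for auction selection mechanisms. arXiv:1211.3955, 2012.

\bibitem{pr} C.~H. Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 55(3), 2008.

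\bibitem{perdomo} J.~C. Perdomo. Revisiting the predictability of performative, social events. arXiv:2503.11713, 2025.

\bibitem{sz} L.~K. Simon and W.~R. Zame. Discontinuous games and endogenous sharing rules. \emph{Econometrica}, 58:861--872, 1990.

\bibitem{somani} A.~Somani, R.~Ragesh, V.~Joshi, and A.~Singh. Lost in the funnel: Selection-induced miscalibration in ranking and decision systems. arXiv:2611.22595, 2026.

\bibitem{wilson} C.~Wilson. The nature of equilibrium in markets with adverse selection. \emph{Bell Journal of Economics}, 11:108--130, 1980.

\bibitem{xie} D.~Xie. Beyond pointwise calibration: How relative CTR errors shape ad auction outcomes. arXiv:2612.05056, 2026.

\end{thebibliography}

\end{document}
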